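\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[thm]{Algorithm}
\newtheorem{assumption}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathsf X}
\newcommand{\lp}{\mathsf p}
\newcommand{\lk}{\mathsf q}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\TV}{\mathrm{TV}}

\begin{document}

\title{Removing the time step from the error bound\\ of the Kalman particle filter for affine models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The Kalman particle filter of He, Khedher and Spreij approximates the posterior distribution of the parameters of a discretely observed affine diffusion. For a fixed number $k$ of observations, its known $L^p$ error bound is $\mathcal O(N^{-1/2}+\delta^{1/2})$, with $N$ the number of parameter particles and $\delta$ the time between observations. We prove that the rate is $\mathcal O(N^{-1/2}+\delta^2)$ and that both exponents are optimal. For nondegenerate square root models we then remove $\delta$ from the bound, by letting the inner layer match moments of higher order on small cells. This inner layer is deterministic and recursive. In state dimension $d$ it stores $\mathcal O(n^{5d+2})$ points, and it reproduces the likelihood of $k$ observations with $L^1$ error $\mathcal O(k^22^{-n})$, uniformly in $\delta\le1$ and without the Feller condition. An inner layer of size polylogarithmic in $N$ therefore gives the rate $N^{-1/2}$ at every observation frequency. On average over the data, the constant in this rate is polynomial in $k$.
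\smallskip\\
{\sl keywords:} affine process, Kalman filter, nested particle filter, cubature, posterior distribution, convergence rate
\end{abstract}

\section{Introduction}

This section recalls the estimation problem and the known error bounds, describes the new results and fixes the notation.

\subsection{Problem description and background}

A diffusion that depends on an unknown parameter $\theta$ is observed with noise at discrete times. After $k$ observations one wants the posterior distribution $\mu_k$ of $\theta$. Nested filters approximate it by the empirical measure $\mu_k^N$ of $N$ parameter particles, each of which carries an inner filter for the state. In SMC$^2$ \cite{CJP} and in the recursive filter of Crisan and M\'iguez \cite{CM18}, the inner filter is a particle filter with $M$ points. The error bound of \cite{CM18} has order $N^{-1/2}+M^{-1/2}$ for fixed $k$. Convergence uniformly in $k$ is proved in \cite{CM17}, but under uniform mixing and for likelihoods bounded away from zero. Both conditions fail for the models considered here.

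A deterministic inner filter is cheaper, but it produces a biased limit \cite{PMM}. He, Khedher and Spreij \cite{HKS} quantified the bias for the Kalman filter and a class of affine models that contains the Cox--Ingersoll--Ross (CIR) model and a stochastic volatility model. Their main result (Theorem~5.9 in the arXiv version) is
\begin{equation}\label{old}
\|(f,\mu_k^N)-(f,\mu_k)\|_p\le C_k\big(N^{-1/2}+\delta^{1/2}\big),
\end{equation}
where $\delta$ is the largest time between observations. We know of no better bound for this algorithm. Apart from the size of the exponent, \eqref{old} has two limitations. The user cannot reduce $\delta$, which comes with the data. Also, the growth of $C_k$ is not controlled, so \eqref{old} says nothing when $\delta\to0$ on a fixed time interval.

Several other deterministic filters are relevant. Gonon and Teichmann \cite{GT} linearize the filtering functional of an affine process. Snow, Waxman and Levine \cite{SWL} improve the prediction step of a Gaussian filter by cubature. Zhao and Sarmavuori \cite{ZS} propagate finitely many moments and prove convergence as their number grows. Closest to our construction is the patched cubature filter of Lee and Lyons \cite{LeL}, which uses the local moment matching of Litterer and Lyons \cite{LiL}. To our knowledge, none of these works bounds the size of a filter of given accuracy independently of the observation frequency.

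\subsection{Contribution}

Our first result concerns the Kalman particle filter itself. Theorem~\ref{thmK} replaces the right hand side of \eqref{old} by
\[
C_k\big(N^{-1/2}+\delta^{2}\big)
\]
and gives a matching lower bound. Any further gain thus requires another inner layer.

Our main result, Theorem~\ref{thmC}, provides one. It has an order $n$ and stores $M=\mathcal O(n^{5d+2})$ points, whatever $\delta$ and $k$ are. For fixed data the error is at most $C_k(N^{-1/2}+2^{-n})$. Averaged over the data, it is at most
\[
C\big(k^{d_\theta+d+3/2}N^{-1/2}+k^22^{-n}\big),
\]
where $d_\theta$ and $d$ are the dimensions of the parameter and of the state, and $C$ does not depend on $k$, $\delta$, $n$ or $N$. The terms $\delta^{1/2}$ of \cite{HKS} and $M^{-1/2}$ of \cite{CM18} are thereby replaced by $\exp(-cM^{1/(5d+2)})$. The test function need only be bounded and measurable, and the volatility may hit zero.

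The difficulty is that the filter becomes narrower as $\delta\to0$, while the likelihood of future data becomes more sensitive to the state. We show that both effects occur on the same scale, which is $\delta^{1/4}$ in the interior of the state space and $\delta^{1/3}$ at its boundary. The key point is that the law of the whole observation record is infinitely divisible. Its $n$-th difference in the initial state is then a convolution power of a first difference, and a single coupling estimate gives smoothness of every order.

Matching moments on cells is the idea of \cite{LiL,LeL}. The additivity of square root processes goes back to \cite{SW}, and the factorization of differences imitates the identity $T^{(n)}(t)=T'(t/n)^n$ for analytic semigroups \cite{Pazy}. We also use reflection coupling \cite{LR}, the martingale analysis of particle systems \cite{DM}, and an envelope of likelihoods in the spirit of \cite{Sh}.

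\subsection{Organization of the paper}

Section~\ref{setup} specifies the model and the Kalman particle filter, and Section~\ref{algo} the new inner layer. Sections~\ref{convK} and~\ref{convC} analyze the two algorithms step by step, and each ends with its convergence theorem. Section~\ref{concl} concludes. The Appendix contains moment bounds for the state.

\subsection{Notation}

We write $(f,\mu)=\int f\ud\mu$. The Euclidean norm is $|\cdot|$, the $L^p$ norm of a random variable is $\|\cdot\|_p$, and $\|\mu\|_\TV=\sup_{|f|\le1}|(f,\mu)|$. The Dirac measure at $x$ is $\delta_x$, and $N(y;a,S)$ is the Gaussian density with mean $a$ and covariance $S$. The coordinates of a state $x$ are $x^{(i)}$, and $\X=[0,\infty)\times\R^{d-1}$.

Positive constants $c,C$ may change from line to line and depend only on the model. Constants $C_k$ may also depend on $k$, $p$ and a fixed record $y_{1:k}$. No constant depends on $\theta$, $\delta$, $n$ or $N$.

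\section{Set up and background}\label{setup}

\subsection{The state space model}

As in \cite{HKS}, we consider
\begin{align}
\mathrm dx_t&=A(\beta-x_t)\ud t+\Big(\Sigma+\tilde\Sigma\sqrt{x_t^{(1)}}\Big)\ud W_t,\label{state}\\
y_j&=Hx_{t_j}+H^0+\varepsilon_j\in\R^L,\qquad j\ge1.\label{obs}
\end{align}
Here $x_0\in\R^d$ is given, $A=\mathrm{diag}(\alpha_1,\dots,\alpha_d)$, $t_0=0$ and $0<t_j-t_{j-1}\le\delta\le1$. The $\varepsilon_j$ are i.i.d.\ centered Gaussian, independent of $W$, with a known nonsingular covariance. After a linear change of the observations this covariance is $I$. Then $l_y^\theta(x)=N(y;Hx+H^0,I)\le1$.

\begin{assumption}\label{A1}
The prior $\mu_0$ lives on a compact set $D_\theta\subset\R^{d_\theta}$, on which $A,\beta,\Sigma,\tilde\Sigma,H,H^0$ are Lipschitz functions of $\theta$. Either $\tilde\Sigma\equiv0$, or else $\Sigma\tilde\Sigma^\top=0$, the first row of $\Sigma$ vanishes, $\alpha_1\beta^{(1)}\ge0$ and $x_0\in\X$.
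\end{assumption}

This assumption is in force throughout. Let $\pi_t^\theta$ be the transition kernel of \eqref{state} and $\lp_\theta$ the density of $y_{1:k}$ given $\theta$. Put $\lp=\int\lp_\theta\,\mu_0(\mathrm d\theta)$, so that $\mu_k(\mathrm d\theta)=\lp_\theta\,\mu_0(\mathrm d\theta)/\lp$.

\subsection{The outer layer}

An \emph{inner filter} takes $\theta$, $y_j$ and a stored probability measure $\nu$, and returns a weight $G\in[0,1]$ and a new stored measure. The following is the recursive stage of \cite[Algorithm~4.3]{HKS}, which is the stage analyzed there, written for a general inner filter.

\begin{algorithm}[nested filter]\label{outer}\mbox{}
\begin{description}
\item[Initialization:] draw $\theta_0^{(1)},\dots,\theta_0^{(N)}$ independently from $\mu_0$ and set $\nu_0^{(i)}=\delta_{x_0}$.
\item[Recursion:] for $j\ge1$,
\begin{enumerate}
\item (jittering) draw $\tilde\theta_j^{(i)}$ independently from Markov kernels $\kappa_j^N(\cdot\mid\theta_{j-1}^{(i)})$ on $D_\theta$;
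\item (update) apply the inner filter to $(\tilde\theta_j^{(i)},y_j,\nu_{j-1}^{(i)})$, obtaining $G_j^{(i)}$ and $\tilde\nu_j^{(i)}$;
\item (resampling) draw $N$ pairs $(\theta_j^{(i)},\nu_j^{(i)})$ independently from the pairs $(\tilde\theta_j^{(i)},\tilde\nu_j^{(i)})$, with probabilities proportional to $G_j^{(i)}$, or uniformly if all weights vanish.
\end{enumerate}
\end{description}
The output is $\mu_k^N=N^{-1}\sum_i\delta_{\theta_k^{(i)}}$.
\end{algorithm}

Let $\lk(\theta_{1:k})$ be the product of the $k$ weights of one inner filter that starts from $\delta_{x_0}$ and uses $\theta_j$ at step $j$. The approximate likelihood is $\lk_\theta=\lk(\theta,\dots,\theta)$.

\subsection{The Kalman filter as inner layer}

Put $F_j=\e^{-A(t_j-t_{j-1})}$ and
\[
Q_j(v)=\int_0^{t_j-t_{j-1}}\e^{-At}\big(\Sigma\Sigma^\top+\max(v,0)\,\tilde\Sigma\tilde\Sigma^\top\big)\e^{-At}\ud t .
\]
In \cite{HKS} the volatility is frozen at the start of each step. Since it is not observed, we evaluate it at the current filter mean. From the stored Gaussian law with mean $B_{j-1}$ and covariance $P_{j-1}$ one computes
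\begin{equation}\label{KF}
\begin{aligned}
B_j^-&=F_jB_{j-1}+(I-F_j)\beta,& P_j^-&=F_jP_{j-1}F_j^\top+Q_j(B_{j-1}^{(1)}),\\
S_j&=HP_j^-H^\top+I,& G&=N(y_j;HB_j^-+H^0,S_j),\\
B_j&=B_j^-+P_j^-H^\top S_j^{-1}(y_j-HB_j^--H^0),\quad& P_j&=P_j^--P_j^-H^\top S_j^{-1}HP_j^-.
\end{aligned}
\end{equation}
Algorithm~\ref{outer} with \eqref{KF} is the \emph{Kalman particle filter}. If $\tilde\Sigma\equiv0$, then $\lk_\theta=\lp_\theta$ and there is no bias to remove.

\section{Cubature particle filter for online parameter estimation}\label{algo}

The next assumption applies in this section, in Section~\ref{convC} and in the Appendix.

\begin{assumption}\label{A2}
The observation times are $t_j=j\delta$, and $\Sigma=0$. For every $\theta\in D_\theta$, the numbers $\alpha_1,\dots,\alpha_d$ and $\beta^{(1)}$ are positive, $\tilde\Sigma$ is invertible and $H$ has rank $d$. The jittering kernels satisfy $\kappa_j^N(\{\theta\}\mid\theta)\ge1-N^{-1/2}$.
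\end{assumption}

Such kernels are used in \cite{CM18,CM17}. By compactness, the nondegeneracy is uniform in $\theta$. The Cholesky factor of $\tilde\Sigma\tilde\Sigma^\top$ is again Lipschitz in $\theta$, so we take $\tilde\Sigma$ lower triangular with positive diagonal and write $\sigma=\tilde\Sigma_{11}$.

\subsection{Scales and cells}

For $v\ge0$ define
\[
\bar v=\min(v,1)+\delta^{1/3},\qquad w(v)=(\delta\bar v)^{1/4},\qquad\tau(v)=(\delta/\bar v)^{1/2}.
\]
At volatility level $v\le1$, the state moves by about $w$ in time $\tau$, and the observations made in that time locate it to within about $w$. Directly from the definitions,
\begin{equation}\label{scales}
w^2=\bar v\tau=\delta/\tau,\qquad \delta/2\le\sqrt{\delta/2}\le\tau\le\delta^{1/3}\le w\le\bar v\le\min\{2,\,3(v+\tau)\}.
\end{equation}
For the last inequality, distinguish $v\ge\delta^{1/3}$ from $v<\delta^{1/3}$. The function $w$ is nondecreasing and $\frac14$-Lipschitz. Moreover,
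\begin{equation}\label{slow}
|v-v_*|\le\lambda w(v_*)\quad\Longrightarrow\quad w(v)\ge(1+\lambda)^{-1/3}w(v_*).
\end{equation}
Indeed, if $\bar v\le\bar v_*$, then $\bar v_*\le\bar v+\lambda\delta^{1/4}\bar v_*^{1/4}\le(1+\lambda)\bar v^{3/4}\bar v_*^{1/4}$.

Fix an integer $n\ge2$. The degree, the substep and the number of retained cells are
\[
m=2nd,\qquad s=\delta/n^4,\qquad J=n^{4d+2}.
\]
Define $a_i$ by $\int_0^{a_i}\mathrm dv/w(v)=i/n$, an equation that can be solved in closed form. Divide each strip $[a_i,a_{i+1})\times\R^{d-1}$ into half-open cubes of side $a_{i+1}-a_i$, called \emph{cells}. By the mean value theorem and the Lipschitz bound, the cell containing $x$ has side between $w(x^{(1)})/(2n)$ and $2w(x^{(1)})/n$.

\subsection{Description of the inner layer}

Let $\lambda$ be a finitely supported probability measure on $\X$. The generator of \eqref{state} maps polynomials to polynomials of no higher degree. Hence the moments of $\lambda\pi_s^\theta$ follow from those of $\lambda$ by a matrix exponential \cite{CKT}. A \emph{cubature} for $\lambda\pi_s^\theta$ is a probability measure on at most $\binom{m+d}{d}$ points of $\X$ with the same moments up to total degree $m$. We fix a measurable rule for choosing one.

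For $d=1$ one can take the Gauss rule with $n+1$ nodes \cite{GW}. For general $d$ one can follow \cite{Wi} and solve the moment equations for nonnegative weights on the first $r$ points of a dense sequence in $\X$, increasing $r$ until this is feasible. This procedure stops. Indeed, $\lambda\pi_s^\theta$ has a density, since the first coordinate has one and the others are nondegenerate Gaussian given the initial state and $W^{(1)}$. Its vector of nonconstant moments therefore lies on no supporting hyperplane of the convex hull of the monomial vectors, and so it is an interior point. Carath\'eodory's theorem bounds the number of nodes.

We use two operations on finitely supported measures $\rho$.
\begin{itemize}
\item {\bf Prediction.} Write $\rho=\sum_Q\rho(Q)\lambda_Q$, where $\lambda_Q$ is a probability measure on the cell $Q$. Then $\mathcal C\rho$ is obtained by replacing each $\lambda_Q$ by the cubature for $\lambda_Q\pi_s^\theta$.
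\item {\bf Trimming.} To obtain $\mathcal T\rho$, delete the atoms with $|x|>n^2$, and then keep only the $J$ cells of largest mass. Ties are broken by a fixed ordering of the cells.
\end{itemize}
Both operations commute with multiplication by positive numbers.

\begin{algorithm}[cubature inner filter]\label{inner}
Given $(\theta,y_j,\nu)$, compute $\rho=(\mathcal T\mathcal C)^{n^4}\nu$. Return the weight $G=(l_{y_j}^\theta,\rho)$ and the measure $l_{y_j}^\theta\rho/G$, or $\delta_{x_0}$ if $G=0$.
\end{algorithm}

We call Algorithm~\ref{outer} with this inner filter the \emph{cubature particle filter}. Each particle stores at most $J\binom{m+d}{d}\le Cn^{5d+2}$ atoms and computes at most $n^4J$ cubatures per observation. Neither bound depends on $\delta$, on $k$ or on the data. Trimming only removes mass, so $\int\lk_\theta\ud y_{1:k}\le1$.

\section{Convergence analysis for the Kalman inner layer}\label{convK}

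\subsection{Jittering and resampling}

This subsection applies to any inner filter. Put $Z_0=1$ and $Z_j=Z_{j-1}N^{-1}\sum_iG_j^{(i)}$. Let $(\theta_j)$ be the Markov chain with initial law $\mu_0$ and kernels $\kappa_j^N$, and set
\[
\gamma_k(f)=\E[f(\theta_k)\lk(\theta_{1:k})].
\]
The following lemma is standard, see \cite{DM}.

\begin{lem}\label{MC}
For fixed data, bounded $f$ and $p\ge1$, we have $\E[Z_k(f,\mu_k^N)]=\gamma_k(f)$ and
\[
\|Z_k(f,\mu_k^N)-\gamma_k(f)\|_p\le C_k\|f\|_\infty N^{-1/2}.
\]
\end{lem}

\begin{proof}
Let $\varphi_j(\theta,\nu)$ be the expectation of $f(\theta_k)$ times the weights of steps $j+1,\dots,k$, for one chain with its inner filter started from $(\theta,\nu)$ at time $j$. Consider the sequence that starts at $\gamma_k(f)$, equals $Z_jN^{-1}\sum_i\varphi_j(\theta_j^{(i)},\nu_j^{(i)})$ after initialization or resampling, and equals $Z_{j-1}N^{-1}\sum_iG_j^{(i)}\varphi_j(\tilde\theta_j^{(i)},\tilde\nu_j^{(i)})$ after an update. It is a martingale that ends at $Z_k(f,\mu_k^N)$. Each of its $2k+1$ increments is an average of $N$ conditionally independent centered variables bounded by $2\|f\|_\infty$. The Marcinkiewicz--Zygmund inequality gives the bound.
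\end{proof}

To pass to normalized measures we use
\begin{equation}\label{normalize}
\lp\,|(f,\mu_k^N)-(f,\mu_k)|\le\Big|Z_k(f,\mu_k^N)-\int f\lp_\theta\ud\mu_0\Big|+\|f\|_\infty|Z_k-\lp|.
\end{equation}
The last difference is the first one with $f=1$. For fixed data, Jensen's inequality gives
\begin{equation}\label{lower}
\lp_\theta\ge\exp\Big(\sum_{j\le k}\E\log l_{y_j}^\theta(x_{t_j})\Big)\ge1/C_k .
\end{equation}

\subsection{Update}

The gain over \eqref{old} comes from comparing expectations rather than paths.

\begin{lem}\label{weak}
For the Kalman inner layer and fixed $y_{1:k}$, $\sup_\theta|\lp_\theta-\lk_\theta|\le C_k\delta^2$.
\end{lem}

\begin{proof}
We may assume the second alternative of Assumption~\ref{A1}. Put $v_0=x_0^{(1)}$. Let $x^\circ$ be the Gaussian process obtained by replacing $x_t^{(1)}$ with $v_0$ under the square root in \eqref{state}. Its likelihood $\lp_\theta^\circ$ is given exactly by \eqref{KF} with $Q_j(v_0)$ in place of $Q_j(B_{j-1}^{(1)})$. All $\mathcal O$-terms below have constants of type $C_k$.

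Since $P_0=0$, $F_j=I+\mathcal O(\delta)$ and $S_j\succeq I$, induction in \eqref{KF} gives $P_j=\mathcal O(\delta)$ and $B_j=x_0+\mathcal O(\delta)$. Hence $Q_j(B_{j-1}^{(1)})-Q_j(v_0)=\mathcal O(\delta^2)$. The product of the weights is Lipschitz on bounded sets as a function of the $k$ positive semidefinite matrices inserted for $Q_j$. Therefore $\lk_\theta-\lp_\theta^\circ=\mathcal O(\delta^2)$.

For $t_{j-1}<t\le t_j$ put $U_t(x)=\E[\prod_{i=j}^kl_{y_i}^\theta(x_{t_i}^\circ)\mid x_t^\circ=x]$. The process $x^\circ$ is affine in its initial value, so the first three derivatives of $U_t$ in $x$ are bounded by $C_k$. The process $U_t(x_t)\prod_{0<t_i<t}l_{y_i}^\theta(x_{t_i})$ is continuous, starts at $\lp_\theta^\circ$, and has mean $\lp_\theta$ at time $t_k$. It\^o's formula and the backward equation for $U$ give
\[
\lp_\theta-\lp_\theta^\circ=\frac12\int_0^{t_k}\E\big[(x_t^{(1)}-v_0)R_t\big]\ud t,\qquad
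R_t=\mathrm{tr}\big(\tilde\Sigma\tilde\Sigma^\top\nabla^2U_t(x_t)\big)\prod_{0<t_i<t}l_{y_i}^\theta(x_{t_i}).
\]
Here $R_t$ is a bounded Lipschitz function of at most $k$ values of the path. Replacing them all by $x_0$, we find
\[
\big|\E[(x_t^{(1)}-v_0)R_t]\big|\le C_k|\E x_t^{(1)}-v_0|+C_k\sup_{r\le t}\E|x_r-x_0|^2\le C_kt .
\]
Integration over $[0,t_k]\subset[0,k\delta]$ finishes the proof.
\end{proof}

\subsection{Convergence of the Kalman particle algorithm}

Condition \eqref{jit} below is the jittering condition of \cite[Assumption~4.1]{HKS}, with first moments only.

\begin{thm}\label{thmK}
Let Assumption~\ref{A1} hold, fix $y_{1:k}$ and $p\ge1$, and let $f$ be bounded and measurable. Suppose that for some $e_*<\infty$ and all $j\le k$,
\begin{equation}\label{jit}
\sup_{\theta'}\int\big(|f(\theta)-f(\theta')|+|\theta-\theta'|\big)\,\kappa_j^N(\mathrm d\theta\mid\theta')\le e_*N^{-1/2}.
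\end{equation}
Then the Kalman particle filter satisfies
\[
\|(f,\mu_k^N)-(f,\mu_k)\|_p\le C_k\big(N^{-1/2}+\delta^2\big),
\]
where $C_k$ also depends on $e_*$ and $\|f\|_\infty$. For a suitable CIR model, record and $f$, the $L^2$ error is at least $c(N^{-1/2}+\delta^2)$ for all $N\ge2$ and all small $\delta$.
\end{thm}

\begin{proof}
The recursion \eqref{KF} is Lipschitz in $(\theta,B_{j-1},P_{j-1})$ on bounded sets, uniformly in $\delta\le1$. Hence $\lk(\theta_{1:k})$ is $C_k$-Lipschitz, and \eqref{jit} gives
\[
\Big|\gamma_k(f)-\int f\lk_\theta\ud\mu_0\Big|\le\E|f(\theta_k)-f(\theta_0)|+C_k\sum_{j\le k}\E|\theta_j-\theta_0|\le C_kN^{-1/2}.
\]
The same holds for $f=1$. Lemmas~\ref{MC} and~\ref{weak}, with \eqref{normalize} and \eqref{lower}, prove the upper bound.

For the lower bound take $k=d=L=1$, $t_1=\delta$, $x_0=\alpha_1=\beta=H=1$, $\Sigma=H^0=0$ and $\tilde\Sigma=\sqrt\theta$, with $\theta$ uniform on $[1,2]$. Let $y_1=2$ and $f(\theta)=\theta$, and use no jittering. The moments $m_r(t)=\E(x_t-1)^r$ satisfy $m_1=0$ and
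\[
m_r'=-rm_r+\tbinom r2\theta(m_{r-1}+m_{r-2}).
\]
At $t=\delta$ this gives $m_2=P_1^-$, $m_3=\frac32\theta^2\delta^2+\mathcal O(\delta^3)$, $m_4=3m_2^2+\mathcal O(\delta^3)$ and $m_5,m_6=\mathcal O(\delta^3)$. The function $l(x)=N(2;x,1)$ has $l'''(1)=-2l(1)$. By Taylor's formula,
\[
\lk_\theta=l(1)+\mathcal O(\delta),\qquad\lp_\theta/\lk_\theta=1-\tfrac12\theta^2\delta^2+\mathcal O(\delta^3).
\]
The posterior means based on $\lk_\theta$ and $\lp_\theta$ thus differ by $\frac12\delta^2\,\mathrm{Cov}_{\mu_0}(\theta,\theta^2)+\mathcal O(\delta^3)=\delta^2/8+\mathcal O(\delta^3)$. By Lemma~\ref{MC}, the $L^2$ error is at least $\delta^2/9-CN^{-1/2}$ for small $\delta$. The weights are bounded above and below, so the expected conditional variance of the resampling step is at least $c/N$. The error is therefore also at least $cN^{-1/2}$. A convex combination of these two bounds proves the claim.
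\end{proof}

\section{Convergence analysis for the cubature inner layer}\label{convC}

Assumptions~\ref{A1} and~\ref{A2} hold throughout this section. The phrase ``for large $n$'' means $n\ge n_0$, where $n_0$ depends only on the model. We omit $\theta$ when it is fixed.

\subsection{Prediction}

Take finitely many times $0\le r_1<r_2<\cdots$ with gaps at least $\delta$. Let $X$ solve \eqref{state} with $\beta/n$ in place of $\beta$ and $X_0=z$. Denote by $\Pi_z^n$ the law of $(HX_{r_i}+\varepsilon_i')_i$, where the $\varepsilon_i'$ are independent centered Gaussian vectors with covariance $I/(2n)$. Let $\mathcal U$ be the class of functions $u(x)=(F,\Pi_x^1)$ with $|F|\le1$, for all such choices of times.

A sum of independent solutions of \eqref{state}, with possibly different $\beta$, is again a solution. The initial values and the vectors $\beta$ add, because both the drift and the quadratic variation do, and the equation is unique in law. For $x,\xi\in\X$ and $0\le j\le n$ it follows that $\Pi_{x+j\xi}^1=(\Pi_{x/n+\xi}^n)^{*j}*(\Pi_{x/n}^n)^{*(n-j)}$. Consequently
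\begin{equation}\label{factor}
\sum_{j=0}^n(-1)^{n-j}\binom nj\Pi_{x+j\xi}^1=\big(\Pi_{x/n+\xi}^n-\Pi_{x/n}^n\big)^{*n}.
\end{equation}

\begin{lem}\label{couple}
For every $\eta>0$ there is $c_0\in(0,1]$, depending only on $\eta$ and the model, such that
\[
\|\Pi_{x/n+\xi}^n-\Pi_{x/n}^n\|_\TV\le\eta
\]
for all $n\ge1$ and all $x,\xi\in\X$ with $|\xi|\le c_0w(x^{(1)})/n$.
\end{lem}

\begin{proof}
Put $h=|\xi|>0$, $v=x^{(1)}$, $w=w(v)$ and $\tau=\tau(v)$. We couple solutions $X,X'$ that start from $x/n$ and $x/n+\xi$. Let $V,V'$ be their first coordinates, and let $Y=X'-X$.

\emph{The coupling.} The process $X$ is driven by $W$. There are $d$ stages. In stage $i$, the process $X'$ is driven by the increments of $W$ with the sign of coordinate $i$ reversed. This stage ends at the first time $T_i\ge T_{i-1}$ with $Y^{(i)}=0$, where $T_0=0$. Since $A$ is diagonal and $\tilde\Sigma$ is lower triangular, the coordinates treated in earlier stages stay together. After $T_d$ we set $X'=X$.

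Introduce the clock $\Lambda(t)=\int_0^t(\sqrt{V_r}+\sqrt{V_r'})^2\ud r$. In stage $i$ we have $\mathrm dY=-AY\ud t+\mathrm dM$ for a continuous local martingale $M$ with
\[
\mathrm d\langle M^{(i)}\rangle=\tilde\Sigma_{ii}^2\ud\Lambda,\qquad\mathrm d\langle M^{(j)}\rangle\le C\ud\Lambda\quad\text{for all }j.
\]
Suppose that $|Y|\le\lambda_1h$ when the stage begins. The drift of $Y^{(i)}$ points towards zero, so the stage is over once $M^{(i)}$ has moved by $\lambda_1h$ in that direction. By time change and the reflection principle, the clock advances by more than $(\lambda_2h)^2$ during the stage with probability at most $C\lambda_1/\lambda_2$. By Doob's inequality, $M$ moves by more than $\lambda_3h$ before the clock has advanced that far with probability at most $C\lambda_2^2/\lambda_3^2$. If neither happens, \eqref{parts} gives $|Y|\le C(\lambda_1+\lambda_3)h$ throughout the stage.

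Choose $\lambda_2$ and then $\lambda_3$ large, for each stage in turn. We obtain $\lambda$, depending only on $\eta$ and the model, such that with $\epsilon=\lambda h$,
\begin{equation}\label{clock}
\PP\big(\sup_t|Y_t|\le\epsilon,\ \Lambda(T_d)\le\epsilon^2\big)\ge1-\eta/8.
\end{equation}
We take $c_0\le1/(2\lambda)$. Then $\epsilon\le1$ and $w/\epsilon\ge n/(\lambda c_0)\ge1$.

\emph{The coupling time.} Put $b=\alpha_1\beta^{(1)}$. The CIR bond price formula \cite{CIR} states that
\[
\E\exp\Big(-\epsilon^{-2}\int_0^\tau V_r\ud r\Big)=\exp\Big(-\frac vn\psi(\tau)-\frac bn\int_0^\tau\psi(r)\ud r\Big),
\]
where $\psi'=\epsilon^{-2}-\alpha_1\psi-\sigma^2\psi^2/2$ and $\psi(0)=0$. The function $\psi$ increases, and $\psi'\ge\epsilon^{-2}/2$ as long as $\psi\le c/\epsilon$. Hence $\psi(r)\ge c\min(r/\epsilon^2,1/\epsilon)$. By \eqref{scales}, the absolute value of the exponent on the right is at least
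\[
\frac{v+b\tau/2}{n}\,\psi(\tau/2)\ge\frac{c\bar v}{n}\min\Big(\frac\tau{\epsilon^2},\frac1\epsilon\Big)\ge\frac cn\min\Big(\frac{w^2}{\epsilon^2},\frac w\epsilon\Big)\ge\frac c{\lambda c_0}.
\]
Since $\Lambda(\tau)\ge\int_0^\tau V_r\ud r$, Markov's inequality gives $\PP(\Lambda(\tau)\le\epsilon^2)\le\exp(1-c/(\lambda c_0))\le\eta/8$ for small $c_0$. Together with \eqref{clock}, we have $T_d\le\tau$ and $\sup_t|Y_t|\le\epsilon$ with probability at least $1-\eta/4$.

\emph{The observations.} At most $1+\tau/\delta\le3/w^2$ of the times $r_i$ lie in $[0,\tau]$. On the event just described, the conditional laws of the two records given the paths are Gaussian with covariance $I/(2n)$, and their means differ by at most $C\epsilon/w$. Their difference has total variation norm at most $C\sqrt n\,\epsilon/w\le C\lambda c_0$. The norm in the lemma is thus at most $\eta/2+C\lambda c_0$, which is at most $\eta$ for small $c_0$.
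\end{proof}

To turn differences into polynomial approximation we use the following form of Whitney's inequality \cite{GKS}. If $g\in C[0,1]$, $n\ge2$, and $\mathcal Lg$ is the polynomial of degree less than $n$ that interpolates $g$ at the points $j/(n-1)$, $0\le j<n$, then
\begin{equation}\label{whitney}
\sup_{[0,1]}|g-\mathcal Lg|\le3\sup_{0\le t\le t+nh\le1}\Big|\sum_{j=0}^n(-1)^j\binom njg(t+jh)\Big|.
\end{equation}
We also need a growth bound. For real $t$ and $R\ge\max(1,|t|,|t-1|)$, Lagrange's formula gives
\begin{equation}\label{lagrange}
|\mathcal Lg(t)|\le\|g\|_\infty\sum_{j=0}^{n-1}\frac{((n-1)R)^{n-1}}{j!\,(n-1-j)!}\le(6R)^n\|g\|_\infty .
\end{equation}

\begin{lem}\label{predict}
For large $n$, every $u\in\mathcal U$ and every finitely supported measure $\rho$ on $\{x\in\X:|x|\le n^2\}$ satisfy
\[
|(u,\mathcal C\rho)-(u,\rho\pi_s)|\le C\e^{-n}(1,\rho).
\]
\end{lem}

\begin{proof}
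It suffices to treat a probability measure $\rho$ on one cell. Let $x_*$ be one of its atoms and $w_*=w(x_*^{(1)})$. Take $c_0$ from Lemma~\ref{couple} with $\eta=6^{-d}/\e$, and put $r=c_0w_*/2$. Let $Q\subset\X$ be the closed cube of side $r$ whose lower corner $q$ has $q^{(1)}=\max(x_*^{(1)}-r/2,0)$ and $q^{(i)}=x_*^{(i)}-r/2$ for $i\ge2$. It contains all $x\in\X$ with $|x-x_*|\le r/2$. Since $w$ is $\frac14$-Lipschitz and nondecreasing, $r\le c_0w(x^{(1)})$ on $Q$.

The total variation norm is submultiplicative under convolution. By \eqref{factor} and Lemma~\ref{couple}, every $n$-th difference of $u$ along a coordinate direction within $Q$ is therefore bounded by $\eta^n$. The same lemma with $n=1$ and arbitrarily small $\eta$ shows that $u$ is continuous. Let $\mathcal L_i$ denote interpolation on $Q$ in coordinate $i$. The polynomial $P=\mathcal L_1\cdots\mathcal L_du$ has total degree at most $m$, and
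\[
u-P=\sum_{i=1}^d\mathcal L_1\cdots\mathcal L_{i-1}(u-\mathcal L_iu).
\]
By \eqref{whitney} and \eqref{lagrange}, $|u-P|\le3d(6^d\eta)^n=3d\e^{-n}$ on $Q$. For $x\in\X\setminus Q$ we may use $R=3|x-x_*|/r$ in each coordinate in \eqref{lagrange}. Hence, on all of $\X$,
\begin{equation}\label{major}
|u(x)-P(x)|\le3d\e^{-n}+2\big(18|x-x_*|/r\big)^m .
\end{equation}

At an atom $x$ of $\rho$, with $v=x^{(1)}$, we have $v\le n^2\bar v$, $s\le2\tau(v)/n^4$ and $|x-x_*|\le Cw_*/n$. So \eqref{incr} and \eqref{scales} give
\[
\int|x-x_*|^m\,\rho\pi_s(\mathrm dx)\le\big(Cw_*/\sqrt n\big)^m\le\big(r/(18\e)\big)^m
\]
for large $n$. As $m$ is even, both $P$ and the right hand side of \eqref{major} are polynomials of degree at most $m$. They have the same integrals under $\mathcal C\rho$ as under $\rho\pi_s$, and the lemma follows.
\end{proof}

\subsection{Trimming and update}

Fix $\theta$ and a horizon $K\ge k$, and put $I=kn^4$. At substep $i\le I$, call an observation $y_j$, $j\le K$, \emph{past} if $t_j<is$ and \emph{future} otherwise. Let $g_i=l_{y_j}$ if $is=t_j$ for some $j\ge1$, and $g_i=1$ otherwise. Without normalization, the inner filter reads
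\[
\rho_0=\delta_{x_0},\qquad\rho_i^-=\mathcal C(g_{i-1}\rho_{i-1}),\qquad\rho_i=\mathcal T\rho_i^-.
\]
These measures depend only on the past observations.

If $P$ is a polynomial of degree at most $m$ that is nonnegative on $\X$, then so is $\pi_sP$, and $(P,\mathcal C\rho)=(\pi_sP,\rho)$. Since $l_y\le1$ and $\int l_y\ud y=1$, induction gives
\begin{equation}\label{poly}
(P,\rho_i^-)\le\E P(x_{is}),\qquad\int(P,\rho_i^-)\ud y_{\rm past}\le\E P(x_{is}).
\end{equation}

Let $u_i(x)$ be the density of the future observations given $x_{is}=x$. Then $u_{i-1}=g_{i-1}\,\pi_su_i$, and the error of prediction number $i$ is
\[
e_i=(u_i,\rho_i^-)-(u_{i-1},\rho_{i-1})=\big(u_i,\ \mathcal C(g_{i-1}\rho_{i-1})-(g_{i-1}\rho_{i-1})\pi_s\big).
\]
Split each $\varepsilon_j$ into two independent Gaussian vectors with covariance $I/2$. Their density is at most one. This shows that $u_i\in\mathcal U$ for fixed data, and that $\int Fu_i\ud y_{\rm future}\in\mathcal U$ whenever $|F|\le1$. For large $n$, Lemma~\ref{predict} and \eqref{poly} with $P=1$ therefore yield
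\begin{equation}\label{ei}
|e_i|\le C\e^{-n},\qquad\int|e_i|\ud y_{1:K}\le C\e^{-n}.
\end{equation}
Telescoping, we obtain
\begin{equation}\label{tele}
(u_i,\rho_i^-)=\lp_\theta(y_{1:K})+\sum_{1\le i'\le i}e_{i'}-\sum_{1\le i'<i}(u_{i'},\rho_{i'}^--\rho_{i'}).
\end{equation}
The last sum is nonnegative. This lets us bound the trimmed mass $b_i=(1,\rho_i^--\rho_i)$ without using bounds on earlier trimmings, so these errors do not compound.

\begin{lem}\label{trim}
Let $n$ be large and $1\le i\le I$.
\begin{enumerate}
\item[(a)] If $n\ge Ck$, then $b_i\le2\e^{-n}$ for all data.
\item[(b)] If $k^2\le2^n$, then $\int b_i\ud y_{\rm past}\le CnI\e^{-n}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $t=is$. By \eqref{poly} with $P=|x|^m$ and by \eqref{unif}, the mass of $\{|x|>n^2\}$ is at most $(C/n)^m\le\e^{-n}$. This holds both for fixed data and after integration. Since $\mathcal T$ keeps the heaviest cells, it remains to find at most $J$ cells, depending on the past, that carry nearly all the mass in $\{|x|\le n^2\}$.

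\emph{Short records.} Suppose that $t\le\lambda\sqrt\delta$ with $\lambda\ge1$, and put $w_*=w(x_0^{(1)})$. By \eqref{incr} and \eqref{scales}, $\|x_t-x_0\|_m\le C\lambda nw_*$. If $n$ exceeds a large multiple of $\lambda$, then \eqref{poly} bounds the mass outside the ball $\{|x-x_0|\le n^2w_*\}$ by $\e^{-n}$, again in both senses. By \eqref{slow} and the Lipschitz bound, cells meeting this ball have sides between $cw_*n^{-5/3}$ and $Cnw_*$. There are at most $(Cn^{11/3})^d\le J$ of them. Taking $\lambda=k$ proves (a). Taking $\lambda=1$ proves (b) when $k\le\delta^{-1/2}$.

\emph{Long records.} Now let $\delta^{-1/2}<k\le2^{n/2}$. Let $\ell(x)$ be the smallest of the numbers $1,2,4,\dots$ that is at least $w(x^{(1)})^{-2}$. Then $\ell(x)\le2\delta^{-2/3}$, so $\ell(x)$ takes at most $n+2$ values. Choose $K\ge k+2\delta^{-2/3}$. The extra observations are used only in this proof.

Fix one of the values $\ell$ and put $w_\ell=\ell^{-1/2}$ and $v_\ell=1/(\delta\ell^2)$. If $\ell(x)=\ell$ and $v=x^{(1)}$, then $w(v)/\sqrt2\le w_\ell\le w(v)$ and $\bar v/4\le v_\ell\le\bar v$. By \eqref{scales},
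\begin{equation}\label{ell}
v_\ell\,\ell\delta=w_\ell^2,\qquad\ell\delta\le3w_\ell,\qquad w_\ell\le4v_\ell .
\end{equation}
Let $j$ be the number of past observations, and put $\hat x_r=(H^\top H)^{-1}H^\top(y_r-H^0)$. Let $\hat x^+$ be the average of $\hat x_{j+1},\dots,\hat x_{j+\ell}$. Let $\hat x^-$ be the average of $\hat x_{j-\ell+1},\dots,\hat x_j$ if $\ell\le j$, and $x_0$ otherwise. Consider the set of records
\[
\mathcal G=\big\{|\hat x^+-\hat x^-|>n^3w_\ell,\quad(\hat x^+)^{(1)}\le n^3v_\ell\big\}.
\]

We first show that $\int_{\mathcal G}\lp_\theta\ud y_{1:K}\le C\e^{-n}$. All times involved lie in $[t',t'+2\ell\delta]$, where $t'=\max(j-\ell,0)\delta$. Put $v'=x_{t'}^{(1)}$. Apply \eqref{unif} and then \eqref{incr} with exponent $n$, and use Gaussian tails for the averaged noise. Outside an event of probability $C\e^{-n}$, we get $|x_{t'}|\le n^2$ and
\begin{equation}\label{avg}
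|\hat x^\pm-x_{t'}|\le C\big(\sqrt{nv'\ell\delta}+n^2w_\ell\big).
\end{equation}
If also $(\hat x^+)^{(1)}\le n^3v_\ell$, then \eqref{ell} and \eqref{avg} give $v'\le Cn^3v_\ell+C\sqrt{nv'v_\ell}$, and hence $v'\le Cn^3v_\ell$. Inserting this into \eqref{avg} gives $|\hat x^+-\hat x^-|\le Cn^2w_\ell$. For large $n$ the record is then not in $\mathcal G$, as claimed.

Next consider the set of states
\[
\mathcal B_\ell=\{x\in\X:\ |x|\le n^2,\ \ell(x)=\ell,\ |x-\hat x^-|>2n^3w_\ell\},
\]
which depends only on the past. If $x\in\mathcal B_\ell$, then $x^{(1)}\le4n^2v_\ell$. Given $x_t=x$, \eqref{incr} and \eqref{ell} yield $\|\hat x^+-x\|_2\le Cn^2w_\ell$. By Chebyshev's inequality, for large $n$ the future observations put the record in $\mathcal G$ with probability at least $1/2$. Using \eqref{tele} and \eqref{ei}, we conclude that
\[
\int\rho_i^-(\mathcal B_\ell)\ud y_{\rm past}\le2\int_{\mathcal G}(u_i,\rho_i^-)\ud y_{1:K}\le2\int_{\mathcal G}\lp_\theta\ud y_{1:K}+CI\e^{-n}\le CI\e^{-n}.
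\]

Finally, the points with $\ell(x)=\ell$ and $|x-\hat x^-|\le2n^3w_\ell$ lie in cells whose side is comparable to $w_\ell/n$. They meet at most $(Cn^4)^d$ cells. Over all $\ell$ this makes at most $(n+2)(Cn^4)^d\le J$ cells. Summing the last display over $\ell$ proves (b).
\end{proof}

\begin{prop}\label{lik}
For all $n\ge2$, $k\ge1$, $\delta\le1$ and $\theta\in D_\theta$, the cubature inner filter satisfies
\[
\sup_{y_{1:k}}|\lp_\theta-\lk_\theta|\le C_k2^{-n},\qquad\int|\lp_\theta-\lk_\theta|\ud y_{1:k}\le Ck^22^{-n},
\]
where $C_k$ depends only on $k$ and the model.
\end{prop}

\begin{proof}
Take $K=k$. Then $(u_I,\rho_I)=\lk_\theta$, so \eqref{tele} gives
\[
|\lp_\theta-\lk_\theta|\le\sum_{i=1}^I\big(|e_i|+(u_i,\rho_i^--\rho_i)\big).
\]
We have $u_i\le1$ and $\int u_i\ud y_{\rm future}=1$. Under the respective hypotheses of Lemma~\ref{trim}, that lemma and \eqref{ei} bound the supremum by $Ckn^4\e^{-n}$ and the integral by $Ck^2n^9\e^{-n}$. In the remaining cases the claims hold after enlarging the constants, because both left hand sides are at most $2$.
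\end{proof}

\subsection{Resampling}

The lower bound \eqref{lower} deteriorates exponentially in $k$. To avoid it, we dominate all likelihoods by a polynomial multiple of one probability density. Put $D=d_\theta+d$, and write $\E_x^\theta$ for expectation when \eqref{state} starts at $x$.

\begin{lem}\label{envelope}
For all $k\ge1$ and $S\ge1$ there is a probability density $\mathsf m$ on $\R^{Lk}$ such that, for all $\theta\in D_\theta$, $x\in\X$ and $y=y_{1:k}$,
\[
\E_x^\theta\Big[\mathbf 1\{\sup_{t\le t_k}|x_t|\le S\}\prod_{j\le k}l_{y_j}^\theta(x_{t_j})\Big]\le C(kS)^{2D}\,\mathsf m(y).
\]
\end{lem}

\begin{proof}
We may assume $|x|\le S$. In the coordinates $z=\sigma^{-1}\tilde\Sigma^{-1}x$ the model is
\[
\mathrm dz_t=(b-Bz_t)\ud t+\sqrt{z_t^{(1)}}\ud W_t,\qquad y_j=\bar Hz_{t_j}+H^0+\varepsilon_j,
\]
where $B$ is lower triangular with diagonal $\alpha_1,\dots,\alpha_d$. Put $\Delta=c/(k^2S)$ with $c$ small. By the Lipschitz assumption, the possible tuples $(b,B,\bar H,H^0,z_0)$ have a $\Delta$-net with at most $C(S/\Delta)^D\le C(kS)^{2D}$ elements. In each element, increase $b^{(1)}$ and $z_0^{(1)}$ by $\Delta$ and decrease $B_{11}$ by $\Delta$. Every tuple is now within $C\Delta$ of a modified element, marked by primes, with
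\[
b'^{(1)}\ge b^{(1)},\qquad z_0'^{(1)}\ge z_0^{(1)},\qquad B_{11}'\le B_{11}.
\]
The matrices $B'$ are bounded and triangular, with diagonal bounded away from zero. So $\e^{-B't}$ decays exponentially, uniformly over the net.

Take a Brownian motion $W'$ independent of $W$, and solve
\[
\mathrm dY_t=\big(b'-b-(B'-B)z_t-B'Y_t\big)\ud t+\sqrt{Y_t^{(1)}}\ud W_t',\qquad Y_0=z_0'-z_0 .
\]
The three inequalities ensure that $Y^{(1)}\ge0$. Adding drifts and quadratic variations shows that $z'=z+Y$ follows the primed model.

Condition on a path of $z$ for which $\sup_{t\le t_k}|x_t|\le S$. For $t\le t_k$, variation of constants gives first $\E[Y_t^{(1)}\mid z]\le C\Delta S$ and then $\E[|Y_t|^2\mid z]\le C\Delta S$. Let $a,a'\in\R^{Lk}$ be the noise-free records of the two models. Then $\E[|a-a'|^2\mid z]\le Ck\Delta S\le1/(2k)$. Thus $|a-a'|^2\le1/k$ with conditional probability at least $1/2$. On that event, the inequality $|y-a'|^2\le(1+1/k)(|y-a|^2+k|a-a'|^2)$ gives
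\[
N(y;a,I)\le\e^{(L+1)/2}N\big(y;a',(1+1/k)I\big)\qquad\text{for all }y.
\]
The left hand side in the lemma is therefore at most $2\e^{(L+1)/2}\,\E N(y;a',(1+1/k)I)$. This expectation is a probability density that depends only on the element of the net. Let $\mathsf m$ be the average of these densities over the net.
\end{proof}

Fix $k$ and $f$ with $|f|\le1$. Let $h_j^\theta(x)$ be the exact density of $y_{j+1:k}$ given $x_{t_j}=x$, with $h_k^\theta=1$. Put $\Psi_j(\theta,\nu)=f(\theta)(h_j^\theta,\nu)$ and
\[
\Phi_j=\frac{Z_j}N\sum_i\Psi_j(\theta_j^{(i)},\nu_j^{(i)}),\qquad
\hat\Phi_j=\frac{Z_{j-1}}N\sum_iG_j^{(i)}\Psi_j(\tilde\theta_j^{(i)},\tilde\nu_j^{(i)}),\qquad
\hat\Phi_0=\int f\lp_\theta\ud\mu_0 .
\]
We measure errors by $\|X\|_*=\int\E|X|\ud y_{1:k}$, where $\E$ refers to the randomness of the algorithm. Put $\zeta_j=\int\E Z_j\ud y_{1:j}$. Since $\int G_j^{(i)}\ud y_j\le1$, we have $1=\zeta_0\ge\zeta_1\ge\cdots$.

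\begin{lem}\label{resample}
For large $n$ and $0\le j\le k$, $\ \|\Phi_j-\hat\Phi_j\|_*\le Ck^{D+1/2}N^{-1/2}$.
\end{lem}

\begin{proof}
Let $P(x)=1+|x|^{2D+2}$, which has degree at most $m$ for large $n$. Since $A$ is uniformly positive definite, the generator applied to $P$ is at most $C-cP$. Hence $\pi_s^\theta P\le\e^{-cs}P+C(1-\e^{-cs})$ for all $\theta$. Prediction integrates $P$ exactly and trimming lowers its integral. The update factor integrates to one in $y_j$, and resampling preserves weighted averages in expectation. By induction,
\begin{equation}\label{lyap}
\int\E\big[Z_j(P,\nu_j^{(1)})\big]\ud y_{1:j}\le C .
\end{equation}

Let $\E'$ be conditional expectation given everything before the $j$-th resampling, or plain expectation if $j=0$. Under $\E'$ the pairs $(\theta_j^{(i)},\nu_j^{(i)})$ are i.i.d., their law does not depend on $y_{j+1:k}$, and $\E'\Phi_j=\hat\Phi_j$. For $j=k$ this gives the bound $N^{-1/2}$ at once.

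For $j<k$, write $h_j^\theta=\sum_{r\ge0}h_{j,r}^\theta$. Here $h_{j,r}^\theta$ is the contribution of the paths for which $\sup_{t_j\le t\le t_k}|x_t|$ lies in $(2^{r-1},2^r]$, or in $[0,1]$ if $r=0$. Put $Y_r=(h_{j,r}^{\theta},\nu)$ with $(\theta,\nu)=(\theta_j^{(1)},\nu_j^{(1)})$. Lemma~\ref{envelope} provides nonrandom probability densities $\mathsf m_r$ with $Y_r\le C(k2^r)^{2D}\mathsf m_r$. By \eqref{sup} and Markov's inequality,
\[
\int Y_r\ud y_{j+1:k}\le Ck\,2^{-r(2D+2)}(P,\nu_j^{(1)}).
\]
Conditional independence, followed by the Cauchy--Schwarz inequality in $y_{j+1:k}$, gives
\begin{align*}
\int\E'|\Phi_j-\hat\Phi_j|\ud y_{j+1:k}
&\le\frac{Z_j}{\sqrt N}\sum_r\int(\E'Y_r^2)^{1/2}\ud y_{j+1:k}\\
&\le\frac{CZ_j}{\sqrt N}\sum_r(k2^r)^D\Big(\int\E'Y_r\ud y_{j+1:k}\Big)^{1/2}
\le\frac{Ck^{D+1/2}}{\sqrt N}\,Z_j\,\E'(P,\nu_j^{(1)}).
\end{align*}
The last step uses $P\ge1$. Take expectations, integrate in $y_{1:j}$ and apply \eqref{lyap}.
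\end{proof}

\subsection{Convergence of the cubature particle algorithm}

\begin{thm}\label{thmC}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $f$ be bounded and measurable. For all $N\ge1$, $n\ge2$, $k\ge1$ and $0<\delta\le1$, the cubature particle filter has the following properties.
\begin{enumerate}
\item[(i)] For every fixed record $y_{1:k}$ and every $p\ge1$,
\[
\|(f,\mu_k^N)-(f,\mu_k)\|_p\le C_k\|f\|_\infty\big(N^{-1/2}+2^{-n}\big).
\]
\item[(ii)] With a constant $C$ that depends only on the model,
\[
\int\E\big|(f,\mu_k^N)-(f,\mu_k)\big|\,\lp(y_{1:k})\ud y_{1:k}\le C\|f\|_\infty\Big(\frac{k^{d_\theta+d+3/2}}{\sqrt N}+k^22^{-n}\Big).
\]
\end{enumerate}
In particular, for $N\ge5$ and $n=\lceil\frac12\log_2N\rceil$, each inner filter stores $\mathcal O((\log N)^{5d+2})$ atoms, and the terms containing $2^{-n}$ can be dropped.
\end{thm}

\begin{proof}
We may assume $|f|\le1$. We may also assume that $n$ is large, since the error is at most $2$.

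(i) The chain $(\theta_j)_{j\le k}$ moves with probability at most $kN^{-1/2}$. Hence
\[
\Big|\gamma_k(f)-\int f\lk_\theta\ud\mu_0\Big|\le2kN^{-1/2}.
\]
Combine this with Lemma~\ref{MC}, the first bound of Proposition~\ref{lik}, \eqref{normalize} and \eqref{lower}.

(ii) By \eqref{normalize}, it suffices to bound $\|\Phi_k-\hat\Phi_0\|_*$ for all $|f|\le1$. We follow the three steps of the algorithm. Put
\[
\tilde\Phi_j=\frac{Z_{j-1}}N\sum_i\Psi_{j-1}(\tilde\theta_j^{(i)},\nu_{j-1}^{(i)}).
\]
Each particle is jittered with probability at most $N^{-1/2}$, and $\int|\Psi_{j-1}|\ud y_{j:k}\le1$. Therefore
\[
\|\tilde\Phi_j-\Phi_{j-1}\|_*\le2N^{-1/2}.
\]

For the update, consider one particle and telescope over its $n^4$ substeps as in \eqref{tele}. By Lemma~\ref{predict}, the predictions contribute at most $Cn^4\e^{-n}$ in $L^1(\mathrm dy_{j:k})$. The trimmings contribute at most the mass they remove, which is $1-\int G_j^{(i)}\ud y_j$. Thus
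\[
\|\hat\Phi_j-\tilde\Phi_j\|_*\le Cn^4\e^{-n}+\zeta_{j-1}-\zeta_j .
\]

Add the resampling errors of Lemma~\ref{resample} and sum over $j$. This gives
\[
\|\Phi_k-\hat\Phi_0\|_*\le Ck^{D+3/2}N^{-1/2}+Ckn^4\e^{-n}+1-\zeta_k .
\]
Finally, Lemma~\ref{MC} and the second bound of Proposition~\ref{lik} show that
\[
\zeta_k=\int\gamma_k(1)\ud y_{1:k}\ge(1-N^{-1/2})^k\inf_\theta\int\lk_\theta\ud y_{1:k}\ge1-kN^{-1/2}-Ck^22^{-n}.
\]
This proves (ii).
\end{proof}

\section{Conclusion}\label{concl}

For a fixed record, the bias of the Kalman particle filter has order $\delta^2$, and the skewness of the square root transition prevents a higher order. Matching more moments on cells of the right size replaces this bias by a term that is exponentially small in the order of the inner filter, at every observation frequency. For $T/\delta$ observations on an interval $[0,T]$, the likelihood is obtained to $L^1$ accuracy $\epsilon$ with $n=\mathcal O(\log(T/(\delta\epsilon)))$.

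Theorem~\ref{thmC} needs equidistant observations, a nondegenerate model and rare jittering, none of which Theorem~\ref{thmK} requires. Its powers of $n$ and $k$ are chosen for the convenience of the proofs and are not recommendations for an implementation. For $d=1$ each cubature is a Gauss rule. For $d\ge2$ we have bounded the number and the size of the cubatures, but not the work needed to find them.

\appendix
\section{Moment bounds for affine processes}

\begin{lem}
Under Assumptions~\ref{A1} and~\ref{A2}, let \eqref{state} start at $x\in\X$. For all $t\ge0$ and $r\ge2$,
\begin{align}
\big\|\sup_{u\le t}|x_u-x|\big\|_r&\le C\big(\sqrt{rtx^{(1)}}+rt+t|x|\big),\label{incr}\\
\|x_t\|_r&\le C(r+|x|).\label{unif}
\end{align}
For every integer $k\ge1$,
\begin{equation}\label{sup}
\E\sup_{t\le k}|x_t|^{2D+2}\le Ck\big(1+|x|^{2D+2}\big).
\end{equation}
\end{lem}

\begin{proof}
The coefficients have linear growth, so all moments are finite on bounded intervals. For a continuous local martingale $M$ with $M_0=0$ and for $\alpha\ge0$, integration by parts gives
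\begin{equation}\label{parts}
\Big|\int_0^t\e^{-\alpha(t-u)}\ud M_u\Big|\le2\sup_{u\le t}|M_u|.
\end{equation}
We also use the Burkholder--Davis--Gundy inequality in the form $\|\sup_{u\le t}|M_u|\|_r\le C\sqrt r\,\|\langle M\rangle_t^{1/2}\|_r$, valid for $r\ge2$ \cite{Da}.

With $M$ the martingale part of \eqref{state},
\[
x_t-x=(I-\e^{-At})(\beta-x)+\int_0^t\e^{-A(t-u)}\ud M_u .
\]
The left hand side $a$ of \eqref{incr} therefore satisfies $a\le Ct(1+|x|)+C\sqrt{rt(x^{(1)}+a)}$, which implies \eqref{incr}. Next fix $t$ and apply the martingale inequality with the exponential inside the integrand:
\[
\|x_t\|_r\le|x|+C+C\sqrt r\,\Big(\int_0^t\e^{-c(t-u)}\|x_u\|_r\ud u\Big)^{1/2}.
\]
So for every $T$, the number $a=\sup_{t\le T}\|x_t\|_r$ satisfies $a\le|x|+C+C\sqrt{ra}$, which implies \eqref{unif}. For \eqref{sup}, split $[0,k]$ into unit intervals and use the Markov property together with \eqref{incr} and \eqref{unif}.
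\end{proof}

\begin{thebibliography}{99}
\bibitem{CJP} N. Chopin, P. E. Jacob and O. Papaspiliopoulos. SMC$^2$: an efficient algorithm for sequential analysis of state space models. \emph{J. R. Stat. Soc. B}, 75:397--426, 2013.
\bibitem{CIR} J. C. Cox, J. E. Ingersoll and S. A. Ross. A theory of the term structure of interest rates. \emph{Econometrica}, 53:385--407, 1985.
\bibitem{CM17} D. Crisan and J. M\'iguez. Uniform convergence over time of a nested particle filtering scheme for recursive parameter estimation in state-space Markov models. \emph{Adv. Appl. Probab.}, 49:1170--1200, 2017.
\bibitem{CM18} D. Crisan and J. M\'iguez. Nested particle filters for online parameter estimation in discrete-time state-space Markov models. \emph{Bernoulli}, 24:3039--3086, 2018.
\bibitem{CKT} C. Cuchiero, M. Keller-Ressel and J. Teichmann. Polynomial processes and their applications to mathematical finance. \emph{Finance Stoch.}, 16:711--740, 2012.
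\bibitem{Da} B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. \emph{Duke Math. J.}, 43:697--704, 1976.
\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{GKS} J. Gilewicz, Yu. V. Kryakin and I. A. Shevchuk. Boundedness by 3 of the Whitney interpolation constant. \emph{J. Approx. Theory}, 119:271--290, 2002.
\bibitem{GW} G. H. Golub and J. H. Welsch. Calculation of Gauss quadrature rules. \emph{Math. Comp.}, 23:221--230, 1969.
\bibitem{GT} L. Gonon and J. Teichmann. Linearized filtering of affine processes using stochastic Riccati equations. arXiv:1801.07796, 2018.
\bibitem{HKS} J. He, A. Khedher and P. Spreij. A Kalman particle filter for online parameter estimation with applications to affine models. \emph{Stat. Inference Stoch. Process.}, 24:353--403, 2021. Numbering as in arXiv:1905.08552.
\bibitem{LeL} W. Lee and T. Lyons. The adaptive patched cubature filter and its implementation. arXiv:1509.04239, 2015.
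\bibitem{LR} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.}, 14:860--872, 1986.
\bibitem{LiL} C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. \emph{Ann. Appl. Probab.}, 22:1301--1327, 2012.
\bibitem{Pazy} A. Pazy. \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}. Springer, 1983.
\bibitem{PMM} S. P\'erez-Vieites, I. P. Mari\~no and J. M\'iguez. Probabilistic scheme for joint parameter estimation and state prediction in complex dynamical systems. \emph{Phys. Rev. E}, 98:063305, 2018.
\bibitem{SW} T. Shiga and S. Watanabe. Bessel diffusions as a one-parameter family of diffusion processes. \emph{Z. Wahrsch. Verw. Gebiete}, 27:37--46, 1973.
\bibitem{Sh} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inf. Transm.}, 23:175--186, 1987.
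\bibitem{SWL} L. Snow, D. Waxman and M. E. Levine. Wiener space cubature for nonlinear Gaussian filtering. arXiv:2610.04041, 2026.
\bibitem{Wi} M. W. Wilson. A general algorithm for nonnegative quadrature formulas. \emph{Math. Comp.}, 23:253--258, 1969.
\bibitem{ZS} Z. Zhao and J. Sarmavuori. Stochastic filtering with moment representation. arXiv:2303.13895, 2023.
\end{thebibliography}

\end{document}
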